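\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Exact Privacy Amplification via Shuffling:\\ The Most Vulnerable Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling strengthens the privacy of locally randomized reports, but for a given randomizer the size of this gain is usually known only up to a gap. Su, Cheng and Wang proved that the \emph{privacy blanket} gives the best upper bound obtainable by decomposition. They compared it with a lower bound from datasets in which all users but one hold the same value, and asked which datasets are really the most vulnerable.

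We prove that the lower bound is exact for large populations. For an $\eps_0$-locally private randomizer with finitely many inputs, under two non-degeneracy conditions, every worst-case dataset has this form once $n\ge n_0$. The optimal $\delta$ is then given, with no error term, by a one-dimensional convolution. For RAPPOR, Optimized Unary Encoding and Binary Local Hash with $e^{\eps_0}$ irrational, this determines the privacy curve on the whole interval $[0,\eps_0-\eta]$, for any $\eta>0$ and with $n_0$ independent of the domain size. At small $\eps$, the worst-case pair conjectured by Su, Cheng and Wang is correct for the first two mechanisms and incorrect for the third. Counterexamples show that the restrictions to non-degenerate randomizers and to $\eta>0$ cannot be removed.
\end{abstract}

\section{Introduction}

Under Local Differential Privacy (LDP), users perturb their own data, so the server need not be trusted. The price is a large amount of noise. The \emph{shuffle model} lowers this price by randomly permuting the reports before the server sees them~\cite{Cheu19,Erl19}. We study the single-message version, in which each of $n$ users applies the same $\eps_0$-LDP randomizer once. The shuffled reports satisfy $(\eps,\delta)$-differential privacy with $\eps$ much smaller than $\eps_0$, and the basic problem is to find the smallest valid $\delta$ for a given randomizer.

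The standard upper bounds split the output distribution of each user into a shared part and a left-over part. Examples are the \textbf{privacy blanket}~\cite{Balle19} and the \textbf{clone} reductions~\cite{FMT21,FMT23}. Su, Cheng and Wang~\cite{SCW25} showed that the blanket is optimal among such decompositions, and evaluated it with the Fast Fourier Transform (FFT). They also evaluated a lower bound in which the \emph{background}, meaning the data of the $n-1$ users who are not under attack, is constant.

The two bounds differ, and no choice of decomposition closes the gap. To close it one must identify the worst background. This is posed as an open problem in~\cite{SCW25}, with the conjecture that for many randomizers the worst background is constant and avoids both candidate inputs of the attacked user.

\subsection{Our contributions}

\paragraph{Exact amplification.}
Let $R_x$ be the output density on input $x$, and let the attacked user hold $x^0$ or $x^1$. Our main result, Theorem~\ref{thm:main}, gives conditions under which the worst-case $\delta$ over all backgrounds \emph{equals}
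\[
\max_{x}\ \frac1n\,\E\Big[\sum_{i=1}^n \frac{R_{x^0}(Y_i)-e^{\eps}R_{x^1}(Y_i)}{R_x(Y_i)}\Big]_+,
\qquad Y_1,\dots,Y_n\sim R_x\ \text{i.i.d.},
\]
for all sufficiently large $n$. The result is locally uniform in $\eps$, so it covers $\eps=O(n^{-1/2})$, constant $\eps$, and all scales in between. If the randomizer has no input of a particular degenerate kind, the conditions hold for all but countably many $\eps$ (Corollary~\ref{cor:generic}).

\paragraph{A bound beyond the blanket.}
The proof rests on a \emph{relocation inequality}, valid for every $n$ and every background (Theorem~\ref{thm:reloc}). It lets the entire output distribution of each user contribute to hiding the attacked report. Its cost is the deletion of at most $e^{\eps_0}-1$ users on average, whereas the blanket discards a constant fraction of the reports. This is accurate enough to detect the effect of changing one background entry.

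\paragraph{The most vulnerable datasets of common randomizers.}
Theorem~\ref{thm:common} treats the five frequency oracles analyzed in~\cite{SCW25} and the Laplace mechanism on $\{0,1\}$. Suppose that $n$ is large and $e^{\eps_0}$ is irrational, as it is for every rational $\eps_0>0$. In the range $C/\sqrt n\le\eps\le c$, the conjecture holds for RAPPOR, Optimized Unary Encoding (OUE) and $k$-ary randomized response ($k$-RR, $k\ge4$). It holds for Hadamard Response (HR) with one particular background value, and it fails for Binary Local Hash (BLH). For $\eps$ near $\eps_0$ it fails for all five. In each of these cases we identify a worst background.

\subsection{Related Work}

Takagi and Liew~\cite{TL26} expand both bounds of~\cite{SCW25} for $n^{-1/2}\ll\eps=O(\sqrt{\log n/n})$, without assuming pure LDP. They obtain an asymptotic band for the privacy curve and characterize when its two leading constants agree, as they do for $k$-RR with $k\ge3$. Shvets~\cite{Shv26} studies binary inputs, finite outputs and $\eps=O(n^{-1/2})$. He shows that the leading constant is convex in the fraction of users holding each input, and hence largest at an endpoint. He points out that this does not identify the maximizer at finite $n$. Earlier, Girgis et al.~\cite{Girgis21} reduced R\'enyi bounds to constant backgrounds by retaining about an $e^{-\eps_0}$ fraction of the users.

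Several of our tools are borrowed. Writing one output distribution as a mixture that contains another is the clone idea of~\cite{FMT21}. Conditioning a weighted sum of scores follows Blachman's proof of Stam's inequality~\cite{Bla65}. We also use exponential tilting as in Bahadur and Ranga Rao~\cite{BR60}, a characteristic-function estimate in the manner of Esseen~\cite{Ess68}, and Lindeberg's replacement method.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:review} recalls the known bounds. Section~\ref{sec:reloc} proves the relocation inequality, and Section~\ref{sec:exact} proves the main theorem. Section~\ref{sec:common} applies it to common randomizers. Section~\ref{sec:limit} describes its limitations. The appendices contain the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Differential Privacy]
For densities $p,q$, let $D_\alpha(p\,\|\,q)=\int[p-\alpha q]_+$, where $[t]_+=\max\{t,0\}$. A mechanism $\mathcal M$ is $(\eps,\delta)$-differentially private if $D_{e^\eps}(\mathcal M(X)\,\|\,\mathcal M(X'))\le\delta$ whenever the datasets $X$ and $X'$ differ in one entry.
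\end{definition}

\begin{definition}[Shuffled Local Randomizer]
An $\eps_0$-LDP randomizer is a family $(R_x)_{x\in\X}$ of positive probability densities on a space $\mathbb Y$ such that $R_x\le e^{\eps_0}R_{x'}$ for all $x,x'$. On the dataset $(x_1,\dots,x_n)$, the shuffled mechanism $\mathcal M_S$ draws independent messages $Y_i\sim R_{x_i}$ and releases their multiset.
\end{definition}

Throughout, $\X$ is finite and inputs with the same density are identified. The space $\mathbb Y$ may be discrete or continuous. Identities between functions on $\mathbb Y$ are meant almost everywhere. Fix distinct $x^0,x^1\in\X$, and call every other input a \emph{third value}. For $\eps\ge0$, put
\[
P=R_{x^0},\quad Q=R_{x^1},\quad \alpha=e^\eps,\quad \mu=\alpha-1,\quad \alpha_0=e^{\eps_0},\quad \kappa=\alpha_0-1,\quad g=P-\alpha Q .
\]

A \emph{background} is a tuple $B=(x_2,\dots,x_n)$, possibly empty. A \emph{test} is a symmetric function $f:\mathbb Y^n\to[0,1]$. For an integrable $\nu$, write
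\[
\langle f;\nu,B\rangle=\int f(y_1,\dots,y_n)\,\nu(y_1)\prod_{i=2}^nR_{x_i}(y_i)\dd y .
\]
Then
\[
\delta(B):=D_\alpha\big(\mathcal M_S(x^0,B)\,\|\,\mathcal M_S(x^1,B)\big)=\max_f\,\langle f;g,B\rangle .
\]
Let $\Delta_n=\max_{B\in\X^{n-1}}\delta(B)$, and call a maximizer a \emph{worst background}. The optimal $\delta$ of $\mathcal M_S$ is the maximum of $\Delta_n$ over the finitely many ordered pairs $(x^0,x^1)$.

We assume $\eps<\bar\eps:=\log\operatorname{ess\,sup}(P/Q)$, since otherwise $\Delta_n=0$. Thus $g$ takes both signs.

\section{Review of Existing Bounds}\label{sec:review}

Let $G_x=g/R_x$. We also regard $G_x$ as the random variable $G_x(Y)$ with $Y\sim R_x$. It has mean $-\mu$, and $|G_x|\le\alpha_0^2$. To define the blanket variable $G^{\mathsf B}$, draw $Y$ from the sub-probability density $\min_xR_x$ and return $g(Y)/\min_xR_x(Y)$. With the remaining probability, return $0$. Below, a subscript $i$ marks independent copies.

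\begin{theorem}[\cite{Balle19,SCW25}]\label{thm:known}
The constant background $(x,\dots,x)\in\X^{n-1}$ has divergence
\[
\delta_n(x)=\frac1n\,\E\Big[\sum_{i=1}^nG_{x,i}\Big]_+ .
\]
Moreover,
\[
L_n:=\max_x\delta_n(x)\ \le\ \Delta_n\ \le\ \delta_n^{\mathsf B}:=\frac1n\,\E\Big[\sum_{i=1}^nG^{\mathsf B}_i\Big]_+ ,
\]
and no decomposition in the general clone framework of~\cite{SCW25} gives a smaller upper bound.
\end{theorem}

The formula for $\delta_n(x)$ is credited in~\cite{SCW25} to Ghazi et al. In our notation, the conjecture of~\cite{SCW25} says that $\Delta_n=\delta_n(x)$ for a third value $x$.

\section{The Relocation Inequality}\label{sec:reloc}

In this section we bound $\delta(B)$ by a sum of independent variables, as Theorem~\ref{thm:known} does for constant backgrounds. The idea is to give position $1$ an ordinary input, the \emph{anchor}, and to move the signed density $g$ to each position in turn.

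\begin{definition}[Blocks]\label{def:blocks}
Fix a background $B$, an anchor $a\in\X$, and positive weights $(w_x)_{x\in\X}$. Set $x_1=a$ and $W=\sum_{i=1}^nw_{x_i}$, and draw independent $Y_i\sim R_{x_i}$. For a singleton or pair $b\subseteq\{1,\dots,n\}$, define the \emph{block}
\[
Z_b=\E\Big[\sum_{i\in b}w_{x_i}G_{x_i}(Y_i)\ \Big|\ \text{the multiset }\{Y_i:i\in b\}\Big].
\]
Let $U(B)$ be the minimum of $W^{-1}\E[\sum_bZ_b]_+$ over all partitions of $\{1,\dots,n\}$ into singletons and pairs.
\end{definition}

Let $J=\{i:x_i\ne a\}$. We write $B_{-i}$ for $B$ with entry $i$ deleted, and $B^{i\to a}$ for $B$ with entry $i$ replaced by $a$. By convention, $B^{1\to a}=B$.

\begin{theorem}[Relocation Inequality]\label{thm:reloc}
For every background, anchor and choice of weights,
\begin{equation}\label{eq:reloc}
\delta(B)\le U(B)+\kappa\sum_{i\in J}\frac{w_{x_i}}{W}\big(\delta(B_{-i})-\delta(B)\big).
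\end{equation}
\end{theorem}

\begin{proof}
Let $f$ be any test. By symmetry, $\E[f(Y)G_{x_i}(Y_i)]=\langle f;g,B^{i\to a}\rangle$. For any partition, $f(Y)$ is a function of the multisets of its parts, and different parts are independent. Hence $\sum_iw_{x_i}\E[f(Y)G_{x_i}(Y_i)]=\E[f(Y)\sum_bZ_b]$. Since $0\le f\le1$,
\begin{equation}\label{eq:avg}
\sum_{i=1}^n\frac{w_{x_i}}W\,\langle f;g,B^{i\to a}\rangle\le U(B).
\end{equation}

Now let $f$ be optimal for $B$. If $i\notin J$, then $\langle f;g,B^{i\to a}\rangle=\delta(B)$. If $i\in J$, local privacy gives
\[
R_{x_i}=\alpha_0^{-1}R_a+(1-\alpha_0^{-1})\,\mathrm{LO}
\]
for a probability density $\mathrm{LO}$. Once $y_i$ is fixed, $f$ is a test of the other $n-1$ messages, so its value against $g$ and $B_{-i}$ is at most $\delta(B_{-i})$. Therefore
\[
\delta(B)\le\alpha_0^{-1}\langle f;g,B^{i\to a}\rangle+(1-\alpha_0^{-1})\,\delta(B_{-i}),
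\]
which rearranges to
\begin{equation}\label{eq:swap}
\langle f;g,B^{i\to a}\rangle\ge\delta(B)-\kappa\big(\delta(B_{-i})-\delta(B)\big).
\end{equation}
Substituting into~\eqref{eq:avg} proves the claim.
\end{proof}

\begin{example}
Take binary randomized response with $\alpha_0=2$, $\eps=0$, $B=(x^0,x^1)$, anchor $x^0$ and unit weights. Then $\delta(B)=15/81$, $U(B)=14/81$ and $\delta(B_{-3})=18/81$. So~\eqref{eq:reloc} can hold with equality, and its last term cannot be omitted.
\end{example}

\begin{corollary}\label{cor:chain}
Let $W_J=\sum_{i\in J}w_{x_i}$ and $q=\kappa W_J/(W+\kappa W_J)$, so that $q\le1-\alpha_0^{-1}$. There are backgrounds $B_j$, obtained from $B$ by $j$ deletions, and a probability vector $(p_0,\dots,p_{|J|})$ such that
\[
\delta(B)\le\sum_jp_j\,U(B_j)\qquad\text{and}\qquad\sum_{j\ge l}p_j\le q^l\quad\text{for all }l .
\]
In particular, $\sum_jjp_j\le\kappa$.
\end{corollary}

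\begin{proof}
By~\eqref{eq:reloc}, $\delta(B)\le(1-q)U(B)+q\max_{i\in J}\delta(B_{-i})$. Delete a maximizing entry and repeat. Each deletion lowers $W_J/W$, and hence $q$. When $J$ is empty, $q=0$.
\end{proof}

\section{Exact Amplification}\label{sec:exact}

In this section we show that $\Delta_n=L_n$ for large $n$. The argument has two stages:
\begin{itemize}
\item \textbf{Localization:} a worst background differs from a constant one in only $o(n)$ entries.
\item \textbf{Strict comparison:} each of these entries lowers $U(B)$ by more than it adds to the last term of~\eqref{eq:reloc}, so there are none.
\end{itemize}

\subsection{Statement of the main theorem}

Since $G_x$ is bounded and takes both signs, the strictly convex function $\lambda\mapsto\E e^{\lambda G_x}$ has a unique minimizer $\lambda_x$. It is positive when $\mu>0$. Put
\[
\rho_x=\E e^{\lambda_xG_x},\qquad \rho=\max_x\rho_x,\qquad w_x=\frac{\lambda_x}{\mu},\qquad I_x=\frac{-\log\rho_x}{\mu^2},\qquad \sigma_x^2=\int\frac{(P-Q)^2}{R_x}.
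\]
By the implicit function theorem, $\lambda_x$ is analytic in $\mu$, including at $\mu=0$. The variance of $G_x$ is $\sigma_x^2-2\mu\int(P-Q)Q/R_x+O(\mu^2)$. Expanding $\log\E e^{\lambda G_x}$ through the third cumulant gives $w_x=\sigma_x^{-2}+O(\mu)$ and
\begin{equation}\label{eq:expand}
I_x=\frac1{2\sigma_x^2}+\mu\Big(\frac1{\sigma_x^4}\int\frac{(P-Q)Q}{R_x}-\frac1{6\sigma_x^6}\int\frac{(P-Q)^3}{R_x^2}\Big)+O(\mu^2).
\end{equation}
Thus $w_x$ and $I_x$ extend to positive continuous functions of $\eps\in[0,\bar\eps)$.

An input is \emph{extremal} at $\eps$ if it minimizes $I_x$. A random variable is \emph{lattice} if it is supported on a set $s+t\mathbb Z$ with $t>0$.

\begin{theorem}[Exact Amplification]\label{thm:main}
Let $\eps_*\in[0,\bar\eps)$, and let $\X_*$ be the set of extremal inputs at $\eps_*$. Assume that the following hold at $\eps_*$.
\begin{itemize}
\item[\textup{(S)}] For distinct $x,x'\in\X_*$, the function $w_xG_x-w_{x'}G_{x'}$ is not constant on $\mathbb Y$.
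\item[\textup{(N)}] For every $a\in\X_*$, the variable $G_a$ is not lattice.
\end{itemize}
Then there are $n_0$ and $c>0$ such that, whenever $n\ge n_0$ and $|\eps-\eps_*|\le c$, every worst background is constant with value in $\X_*$. In particular,
\[
\Delta_n=\max_{x\in\X}\ \frac1n\,\E\Big[\sum_{i=1}^nG_{x,i}\Big]_+ .
\]
The same conclusion holds for $C/\sqrt n\le|\eps-\eps_*|\le c$, with a constant $C$, if \textup{(N)} is weakened to
\begin{itemize}
\item[\textup{(N$'$)}] For every $a\in\X_*$, either $G_a$ is not lattice or $R_a\notin\operatorname{span}(P,Q)$.
\end{itemize}
\end{theorem}

Condition (S) is vacuous when there is only one extremal input. Call an input $x$ \emph{degenerate} if $R_x\in\operatorname{span}(P,Q)$ and $(P-Q)/R_x$ is lattice. The next consequence is proved in Appendix~\ref{app:generic}.

\begin{corollary}\label{cor:generic}
Suppose that no input is degenerate. Then for all but countably many $\eps\in[0,\bar\eps)$, every worst background is constant once $n\ge n_0(\eps)$.
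\end{corollary}

\subsection{Setting up the proof}

Let $d(B)=\min_{a\in\X_*}|\{i\ge2:x_i\ne a\}|$. If Theorem~\ref{thm:main} fails, there is a sequence with $n\to\infty$, $\eps\to\eps_*$, and worst backgrounds $B$ satisfying $d(B)\ge1$. In the case of (N$'$), the sequence also satisfies $\sqrt n\,|\eps-\eps_*|\to\infty$. All limits refer to this sequence, and $c,C$ denote positive constants that may change from line to line. After passing to a subsequence, we are in one of two regimes.
\begin{itemize}
\item \textbf{Tail regime:} $n\mu^2\to\infty$. We use the weights $w_x$ above and set $\tau=\mu$.
\item \textbf{Central regime:} $\sqrt n\,\mu\to z<\infty$, so $\eps_*=0$. We use unit weights and set $\tau=0$.
\end{itemize}
For a block $Z$, let $\phi_Z(\xi)=\E e^{(\tau+\ii\xi)Z}/\E e^{\tau Z}$ be the characteristic function of its tilted law. We write $Z_x$, $Z_{x,x'}$, $\phi_x$ and $\phi_{x,x'}$ according to the inputs in the block. All blocks are uniformly bounded. The following estimates are proved in Appendix~\ref{app:fourier}.

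\begin{lemma}\label{lem:fourier}
There is $\xi_0>0$ with the following properties, the first two of which hold uniformly for $\eps$ near $\eps_*$.
\begin{enumerate}
\item[\textup{(i)}] $|\phi_Z(\xi)|\le e^{-c\xi^2}$ for every block $Z$ and all $|\xi|\le\xi_0$.
\item[\textup{(ii)}] If $\Phi$ is a product of $m\ge1$ functions $\phi_Z$, then $\int_u^{u+1}|\Phi|\le C/\sqrt m$ for all real $u$.
\item[\textup{(iii)}] $\int_{|\xi|\ge\xi_0}|\phi_a(\xi)|^{n/2}\xi^{-2}\dd\xi=o(n^{-1/2})$ for every $a\in\X_*$.
\end{enumerate}
\end{lemma}

Condition (S) is used only through the following observation. Let $x,x'\in\X_*$ be distinct, draw $Y\sim R_x$ and $Y'\sim R_{x'}$, and put $h=Z_x-Z_{x'}$ as a function on $\mathbb Y$. Given the multiset $\{Y,Y'\}$, its two orderings have probabilities $\pi$ and $1-\pi$, whose ratio lies in $[\alpha_0^{-2},\alpha_0^2]$. Hence, for $\eps$ near $\eps_*$,
\begin{equation}\label{eq:pairgain}
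\E\big(Z_x(Y)+Z_{x'}(Y')-Z_{x,x'}\big)^2=\E\big[\pi(1-\pi)\,(h(Y)-h(Y'))^2\big]\ge c .
\end{equation}
When $\eps_*=0$ this also holds for unit weights, because $w_x=2I_x$ at $\eps=0$ takes the same value on all of $\X_*$.

Finally, given a background $B'$ and an anchor, choose a maximal family of disjoint pairs of positions with different inputs. Call the result a \emph{matched partition}. Its singletons all carry the same input. Consequently, at least $d(B')$ positions either lie in a pair or are singletons with input outside $\X_*$.

\subsection{The tail regime}\label{sec:tail}

Let $\rho_b=\E e^{\mu Z_b}$, which equals $\rho_x$ for a singleton with input $x$. There is $\gamma>0$ such that, for all $\eps>0$ near $\eps_*$,
\begin{equation}\label{eq:gap}
\rho_x\le\rho\,e^{-2\gamma\mu^2}\quad(x\notin\X_*),\qquad\qquad\rho_{x,x'}\le\rho^2e^{-2\gamma\mu^2}\quad(x\ne x').
\end{equation}
The first bound follows from the continuity of $I_x$. Jensen's inequality gives $\rho_{x,x'}\le\rho_x\rho_{x'}$, which proves the second bound unless $x,x'\in\X_*$. In that case we use~\eqref{eq:pairgain}. The second derivative of $t\mapsto e^{\mu t}$ is at least $c\mu^2$ on the relevant bounded interval, so $\rho_{x,x'}\le\rho_x\rho_{x'}-c\mu^2\le\rho^2(1-c\mu^2)$.

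The inversion formula $[t]_+=\frac1{2\pi}\int_{\mathbb R}e^{(\mu+\ii\xi)t}(\mu+\ii\xi)^{-2}\dd\xi$ gives
\begin{equation}\label{eq:inv}
\E\Big[\sum_bZ_b\Big]_+=H\prod_b\rho_b,\qquad H=\frac1{2\pi}\int_{\mathbb R}\frac{\prod_b\phi_{Z_b}(\xi)}{(\mu+\ii\xi)^2}\dd\xi .
\end{equation}
Apply this to a matched partition for any $B'\in\X^{m-1}$ and any anchor. There are at least $m/2$ blocks. Summing Lemma~\ref{lem:fourier}(ii) over unit intervals yields $|H|\le C\mu^{-2}m^{-1/2}$. With~\eqref{eq:gap} and $W\ge cm$, we obtain
\begin{equation}\label{eq:U}
U(B')\le C\mu^{-2}m^{-3/2}\rho^m\,e^{-\gamma\mu^2d(B')}
\end{equation}
for all $m\ge1$ and all $\eps>0$ near $\eps_*$. Put $\Lambda=\mu^{-2}n^{-3/2}\rho^n$.

\paragraph{Step 1: constant backgrounds.}
For $a\in\X_*$, Theorem~\ref{thm:known} and~\eqref{eq:inv} give
\begin{equation}\label{eq:const}
\delta_n(a)=\frac{\rho_a^nH_a}{nw_a},\qquad H_a=\frac1{2\pi}\int_{\mathbb R}\frac{\phi_a(\xi)^n}{(\mu+\ii\xi)^2}\dd\xi .
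\end{equation}
By the choice of $\lambda_a$, the tilted law of $Z_a$ has mean zero. Its variance tends to some $v_a>0$. Lemma~\ref{lem:fourier}(iii) and the substitution $\xi=t/\sqrt n$ show that
\[
\mu^2\sqrt n\,H_a=\frac1{2\pi}\int_{|t|\le\xi_0\sqrt n}\frac{\phi_a(t/\sqrt n)^n}{\big(1+\ii t/(\mu\sqrt n)\big)^2}\dd t+o(1)\longrightarrow\frac1{\sqrt{2\pi v_a}} .
\]
Here dominated convergence applies by Lemma~\ref{lem:fourier}(i). By~\eqref{eq:gap}, some $a\in\X_*$ has $\rho_a=\rho$. Hence $L_n\ge c\Lambda$.

\paragraph{Step 2: a bound up to a constant factor.}
There is $\eta_0>0$ such that every background $B'$ of length $n-1$ or $n-2$ satisfies
\begin{equation}\label{eq:apriori}
\delta(B')\le C\Lambda\,e^{-\gamma\mu^2d(B')}\qquad\text{if }\eps_*=0\text{ or }d(B')\le\eta_0n .
\end{equation}
To see this, apply Corollary~\ref{cor:chain} with an anchor attaining $d(B')$, and put $K=e^{\gamma\mu^2}/\rho$. After $j$ deletions, $d$ has dropped by at most $j$, and the number $m$ of positions satisfies $n/m\le j+2$. Thus~\eqref{eq:U} gives
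\[
\delta(B')\le C\Lambda\,e^{-\gamma\mu^2d(B')}\sum_{j\ge0}(j+2)^{3/2}(qK)^j .
\]
If $\eps_*=0$, then $K\to1$ and $q\le1-\alpha_0^{-1}$. If $d(B')\le\eta_0n$, then $q\le C\eta_0$ and $K$ is bounded, so $qK\le1/2$ for small $\eta_0$. In both cases the sum is bounded.

\paragraph{Step 3: localization.}
We claim that the worst background $B$ has $d(B)=o(n)$. We know that $\delta(B)\ge L_n\ge c\Lambda$. If $\eps_*=0$, then~\eqref{eq:apriori} gives $d(B)\le C/\mu^2=o(n)$.

Suppose that $\eps_*>0$. Fix $\eps'\in(0,\eps_*)$ in the neighborhood where~\eqref{eq:U} holds, and let primes mark quantities computed at $\eps'$. For any background $A$ and $u\ge0$, define
\[
F_A(u)=\max_f\,\langle f;g'-uQ,A\rangle .
\]
This is the divergence of order $\alpha'+u$. It is nonincreasing and Lipschitz in $u$, and it vanishes at $u=\alpha_0$. At a point of differentiability, an optimal test $f$ satisfies $\langle f;Q,A\rangle=-\partial_uF_A(u)$.

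Fix any anchor $a$. Apply~\eqref{eq:swap} to $g'-uQ$, and use $R_a\ge R_{x_i}/\alpha_0$ for the remaining term $uQ$. For every position $i$ this gives
\[
\langle f;g',A^{i\to a}\rangle\ge-\kappa\max_lF_{A_{-l}}(u)-\frac u{\alpha_0}\,\partial_uF_A(u),
\]
where an empty maximum is $0$. By~\eqref{eq:avg} at $\eps'$,
\begin{equation}\label{eq:ode}
-\partial_uF_A(u)\le\frac{\alpha_0}u\Big(U'(A)+\kappa\max_lF_{A_{-l}}(u)\Big).
\end{equation}
By~\eqref{eq:U}, $U'(A)\le\Pi(A):=C'(\rho')^{|A|}e^{-\gamma(\mu')^2d(A)}$, where $C'$ depends on $\eps'$. Also, $\Pi(A_{-l})\le K'\Pi(A)$. Put $s=(e^{\eps_*}-\alpha')/2$ and $M=\alpha_0(1+\kappa K')/s$. Integrating~\eqref{eq:ode} shows, by induction on $|A|$, that
\[
F_A(u)\le\Pi(A)\int_u^{\alpha_0}Me^{M(\alpha_0-v)}\dd v\le\Pi(A)\,e^{M(\alpha_0-u)}\qquad(s\le u\le\alpha_0).
\]
For large $n$ we have $\alpha\ge\alpha'+s$, and so $c\Lambda\le\delta(B)\le F_B(s)\le e^{M\alpha_0}\Pi(B)$. Taking logarithms gives
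\[
\gamma(\mu')^2\limsup\frac{d(B)}n\le\log\frac{\rho(\eps')}{\rho(\eps_*)} .
\]
Letting $\eps'\uparrow\eps_*$ proves the claim.

\paragraph{Step 4: strict comparison.}
Consider any sequence of backgrounds $B\in\X^{n-1}$ with $1\le d:=d(B)=o(n)$. Choose an anchor $a\in\X_*$ attaining $d$. Pair each of the $d$ positions in $J$ with a position holding $a$, and leave the other $n-2d$ positions as singletons. Let $H$ be the resulting integral in~\eqref{eq:inv}.

The block $Z_{a,x}$ has mean $-\mu(w_a+w_x)$, and tilting changes this mean by $O(\mu)$. Therefore
\[
|\phi_{a,x}(\xi)-\phi_a(\xi)^2|\le C\min\{1,\ \mu|\xi|+\xi^2\}.
\]
Replace the $d$ factors $\phi_{a,x_i}$ by $\phi_a^2$ one at a time. Since $n-2d\ge n/2$, Lemma~\ref{lem:fourier}(i) and (iii) give
\begin{align*}
|H-H_a|&\le Cd\Big(\mu^{-2}\int_{\mathbb R}(\mu|\xi|+\xi^2)e^{-cn\xi^2}\dd\xi+o(n^{-1/2})\Big)\\
&\le\frac{Cd}{\sqrt n}\Big(\frac1{\mu\sqrt n}+\frac1{n\mu^2}+o(1)\Big)=o\Big(\frac d{\sqrt n}\Big).
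\end{align*}
By Step 1, $H/H_a=1+o(d\mu^2)$. Likewise, $nw_a/W=1+O(d/n)=1+o(d\mu^2)$. Since $a$ is extremal at $\eps_*$, we have $\log(\rho/\rho_a)=o(\mu^2)$. Thus~\eqref{eq:gap} gives $\rho_{a,x_i}\le\rho_a^2e^{-\gamma\mu^2}$ for large $n$. Comparing~\eqref{eq:inv} with~\eqref{eq:const}, we conclude that
\[
U(B)\le e^{-\gamma d\mu^2/2}\,\delta_n(a)\le e^{-\gamma d\mu^2/2}L_n .
\]

By~\eqref{eq:apriori} and Step 1, $\delta(B_{-i})\le CL_n$. The last term of~\eqref{eq:reloc} is therefore at most $C(d/n)L_n$. Because $d/n=o(\min\{1,d\mu^2\})$,
\begin{equation}\label{eq:strict}
\delta(B)\le\big(1-c\min\{1,d\mu^2\}\big)L_n<L_n .
\end{equation}
By Step 3 this applies to the worst background, which is a contradiction.

\subsection{The central regime}

Recall that the weights now equal $1$ and that there is no tilt. Let $\sigma^2=\max_x\sigma_x^2$, so that $\X_*=\{x:\sigma_x=\sigma\}$. Every singleton has variance at most $\sigma^2+o(1)$. By~\eqref{eq:pairgain} and the law of total variance, there is $\gamma\in(0,\sigma^2)$ such that, for large $n$,
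\begin{equation}\label{eq:vargap}
\operatorname{Var}Z_x\le\sigma^2-\gamma\quad(x\notin\X_*),\qquad\qquad\operatorname{Var}Z_{x,x'}\le2\sigma^2-2\gamma\quad(x\ne x').
\end{equation}

\paragraph{Localization.}
We use the mean central limit theorem~\cite{Gol10}: if $X_j$ are independent and centered with total variance $V$, then the Wasserstein-1 distance between $\sum_jX_j$ and $\mathcal N(0,V)$ is at most $V^{-1}\sum_j\E|X_j|^3$. For uniformly bounded summands this is $O(1)$.

Let $\Gamma(v)=\E[\mathcal N(-z,v)]_+$, a continuous and strictly increasing function of $v$. For a matched partition of $B'\in\X^{m-1}$, the sum of the blocks has mean $-m\mu$ and variance at most $m(\sigma^2+o(1))-\gamma d(B')$. In Corollary~\ref{cor:chain}, the terms with $j>n^{1/4}$ contribute $o(n^{-1/2})$, because $U$ is bounded. Applying the central limit theorem to the other terms gives
\[
\sqrt n\,\delta(B')\le\Gamma\big(\sigma^2-\gamma\,d(B')/n\big)+o(1),
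\]
uniformly over $B'$ of length $n-1$ or $n-2$. It also gives $\sqrt n\,\delta_n(a)\to\Gamma(\sigma^2)$ for $a\in\X_*$.

For the worst background $B$, it follows that $d:=d(B)=o(n)$ and that $\delta(B_{-i})-\delta(B)\le o(n^{-1/2})$ uniformly in $i$. With an anchor $a\in\X_*$ attaining $d$, inequality~\eqref{eq:reloc} becomes
\begin{equation}\label{eq:centralloss}
\delta(B)\le U(B)+o(dn^{-3/2}).
\end{equation}

\paragraph{Strict comparison.}
Use the partition of Step 4, and replace its pair blocks one at a time by two independent copies of $G_a$. A replacement does not change the mean of the sum. We have $[t]_+=(t+|t|)/2$ and $|t|=\pi^{-1}\int_{\mathbb R}(1-\cos t\xi)\xi^{-2}\dd\xi$. So a replacement increases the expected positive part by
\[
\frac1{2\pi}\operatorname{Re}\int_{\mathbb R}\frac{\phi_{a,x}(\xi)-\phi_a(\xi)^2}{\xi^2}\,\Phi(\xi)\dd\xi ,
\]
where $\Phi$ is the characteristic function of the sum of the other blocks.

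We have $|\Phi|\le|\phi_a|^{n/2}$. Since $d=o(n)$, also $\Phi(t/\sqrt n)\to e^{-\ii zt-\sigma^2t^2/2}$ for each $t$, uniformly over the replacements. The fraction in the integrand equals $\operatorname{Var}Z_a-\frac12\operatorname{Var}Z_{a,x}+O(|\xi|)$. By Lemma~\ref{lem:fourier}(i) and (iii), dominated convergence and~\eqref{eq:vargap}, each increase is at least
\[
\frac1{\sqrt n}\Big(\gamma\,\frac{e^{-z^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}-o(1)\Big)\ge\frac c{\sqrt n}.
\]
After $d$ replacements, the expected positive part is $n\delta_n(a)$. Hence $U(B)\le\delta_n(a)-cdn^{-3/2}$. By~\eqref{eq:centralloss}, $\delta(B)<\delta_n(a)$, which is a contradiction. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:uniform}
The number of inputs never enters the proof. All estimates depend only on $\eps_0$ and on the set of joint laws of $(P/R_x,\,Q/R_x,\,R_{x'}/R_x)$ under $R_x$, for $x\ne x'$, since these determine the laws of the blocks. The randomizer may therefore vary along the sequence as long as this set is fixed. In particular, randomizers that share $\eps_0$ and this set share the constants $n_0,c,C$.
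\end{remark}

\section{Common Local Randomizers}\label{sec:common}

We consider RAPPOR~\cite{EPK14}, OUE and BLH~\cite{WBLJ17} on a domain of size $D\ge3$, HR~\cite{ASZ19} with $D=2^l\ge4$, and $k$-RR with $k\ge4$, all as defined in~\cite{SCW25}. Each has the form
\begin{equation}\label{eq:form}
R_x=\omega\,\alpha_0^{\beta_x}/N ,
\end{equation}
where $\omega$ is a distribution, $\beta_x:\mathbb Y\to\{0,1\}$, and $N$ does not depend on $x$. Table~\ref{tab} gives the details. The inputs of HR are the nonzero vectors of $\mathbb F_2^l$. For RAPPOR, OUE and BLH, the bits $\beta_x$ are independent $\mathrm{Bern}(\theta)$ variables under $\omega$.

\begin{table}[h]
\centering
\caption{The frequency oracles in the form~\eqref{eq:form}}\label{tab}
\begin{tabular}{llll}
\toprule
 & $\omega$ & $\beta_x$ & $\theta$\\
\midrule
RAPPOR & $\mathrm{Bern}(\theta)^{D}$ & $y_x$ & $1/(\sqrt{\alpha_0}+1)$\\
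OUE & $\mathrm{Bern}(\theta)^{D}$ & $y_x$ & $1/(\alpha_0+1)$\\
BLH & uniform $h:\X\to\{0,1\}$ and bit $y$ & $\mathbf 1\{h(x)=y\}$ & $1/2$\\
HR & uniform on $\mathbb F_2^l$ & $\mathbf 1\{x\cdot y=0\}$ & \\
$k$-RR & uniform on $\{1,\dots,k\}$ & $\mathbf 1\{y=x\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:common}
Let $e^{\eps_0}$ be irrational and let $0<\eta<\eps_0$. There are $n_0,c,C>0$, depending on $\eps_0$ and $\eta$ (and on $k$ for $k$-RR) but not on $D$, such that \textup{(a)} and \textup{(b)} hold for all $n\ge n_0$.
\begin{enumerate}
\item[\textup{(a)}] For RAPPOR, OUE, BLH and the Laplace mechanism on $\{0,1\}$, we have $\Delta_n=L_n$ for all $\eps\in[0,\eps_0-\eta]$. For HR and $k$-RR, the same holds for all $\eps\in[C/\sqrt n,\eps_0-\eta]$.
\item[\textup{(b)}] Let $\eps\le c$ lie in the range given in \textup{(a)}. For RAPPOR, OUE and $k$-RR, $\Delta_n=\delta_n(x)$ for every third value $x$. For HR, the only worst background is the constant $x^0\oplus x^1$. For BLH with $\eps\ge C/\sqrt n$, the only worst background is the constant $x^0$.
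\item[\textup{(c)}] For each of the five frequency oracles, every fixed $\eps<\eps_0$ close enough to $\eps_0$, and all large $n$, the only worst background is the constant $x^0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:common}. For each of these randomizers the variables $G_x$ have at most four different laws. The exact curve is therefore the maximum of at most four convolutions, each of which the FFT algorithm of~\cite{SCW25} evaluates.

\begin{remark}[The loss of the blanket]
Let $\sigma_{\mathsf B}^2=\int(P-Q)^2/\min_xR_x$, and suppose that $\eps\to0$ and $n\eps^2\to\infty$. Step 1 of Section~\ref{sec:tail} also applies to $G^{\mathsf B}$. Since $\mu\to0$, part \textup{(ii)} of Lemma~\ref{lem:fourier} suffices there in place of part \textup{(iii)}. For RAPPOR, OUE and BLH we obtain
\[
\log\frac{\delta_n^{\mathsf B}}{\Delta_n}\sim\frac{n\eps^2}2\Big(\frac1{\sigma^2}-\frac1{\sigma_{\mathsf B}^2}\Big),\qquad\frac{\sigma^2}{\sigma_{\mathsf B}^2}=1-\theta(1-e^{-\eps_0}),
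\]
where the ratio comes from~\eqref{eq:sigma}. So the optimal decomposition overstates $\delta$ by a factor $e^{\Omega(n\eps^2)}$.
\end{remark}

\section{Limitations}\label{sec:limit}

Constant backgrounds are not always the worst. The next result, proved in Appendix~\ref{app:counter}, shows that Corollary~\ref{cor:generic} is false without its hypothesis, and that Theorem~\ref{thm:common}(a) is false for $\eta=0$.

\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[\textup{(a)}] For binary randomized response and all but countably many sufficiently small $\eps>0$, we have $\Delta_n>L_n$ for infinitely many $n$.
\item[\textup{(b)}] For RAPPOR and every sufficiently large $n$, there is $\eps<\eps_0$ with $\Delta_n>L_n$.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:reloc} holds for every $n$, but we have not computed the thresholds $n_0$ and $C$ in the exact results. Those results therefore do not by themselves certify $L_n$ at a particular population size. We also require pure LDP and a finite input domain, which leaves open the Gaussian mechanism and the Laplace mechanism on $[0,1]$.

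\section{Conclusion}

For non-degenerate randomizers and large populations, the privacy of the shuffled mechanism is given exactly by a constant background. In this range the gap between the bounds of~\cite{SCW25} is due entirely to the decomposition. The worst constant value depends on the randomizer and on $\eps$, and it can coincide with an input of the attacked user. The main remaining problem is to find explicit thresholds at practical population sizes.

\appendix

\section{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

\paragraph{Part (i).}
The count $\sum_{i\in b}\mathbf 1\{g(Y_i)>0\}$ is a function of the multiset of the block $b$. Its covariance with $Z_b$ is therefore
\[
\sum_{i\in b}w_{x_i}\Big(\int[g]_++\mu\,R_{x_i}(g>0)\Big)\ge c ,
\]
where we used $\eps_*<\bar\eps$. By Cauchy--Schwarz, $\operatorname{Var}Z_b\ge c$. Tilting multiplies the law by a density bounded above and below, so the tilted variance is also at least $c$.

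Let $\tilde Z,\tilde Z'$ be independent with the tilted law of $Z$. They are uniformly bounded, so for a small $\xi_0$,
\[
1-|\phi_Z(\xi)|^2=\E\big[1-\cos\xi(\tilde Z-\tilde Z')\big]\ge c\xi^2\qquad(|\xi|\le\xi_0).
\]
Put $\psi_Z=\exp(-(1-|\phi_Z|^2)/2)$. Then $|\phi_Z|\le\psi_Z$ everywhere, and $\psi_Z(\xi)\le e^{-c\xi^2}$ for $|\xi|\le\xi_0$.

\paragraph{Part (ii).}
Each $\psi_Z$ is a positive characteristic function, namely that of a symmetric compound Poisson law. So the product $\Psi\ge|\Phi|$ of the corresponding $\psi_Z$ is the characteristic function of some variable $T$. The function $\chi(\xi)=[1-|\xi|/\xi_0]_+$ has Fourier transform $\hat\chi\ge0$. Hence, for every $u$,
\[
\int\Psi(\xi)\chi(\xi-u)\dd\xi=\E\big[e^{\ii uT}\hat\chi(T)\big]\le\E\hat\chi(T)=\int\Psi\chi\le\int e^{-cm\xi^2}\dd\xi\le\frac C{\sqrt m}.
\]
A unit interval is covered by $O(1)$ translates of $\{\chi\ge1/2\}$, which proves (ii).

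\paragraph{Part (iii).}
By (ii), the range $|\xi|>M$ contributes at most $C/(M\sqrt n)$ for $M\ge1$. Again by (ii), the range $\xi_0\le|\xi|\le M$ contributes at most $Cn^{-1/2}\sup|\phi_a|^{n/4}$, with the supremum over that range. It therefore suffices to show, for each fixed $M$, that
\[
n\inf_{\xi_0\le|\xi|\le M}\big(1-|\phi_a(\xi)|^2\big)\to\infty .
\]

Suppose not. Let $Y,Y'\sim R_a$ be independent. Removing the tilt and absorbing the weight into the frequency, we find a subsequence and numbers $\xi_n\to\xi\ne0$ with
\[
\E\big[1-\cos\xi_n(G_a(Y)-G_a(Y'))\big]=O(1/n).
\]
Write $G_a(Y)-G_a(Y')=V_0-tV_1$. Here $V_0$ is the value at $\eps_*$, $V_1=(Q/R_a)(Y)-(Q/R_a)(Y')$, and $t=e^\eps-e^{\eps_*}$. In the limit, $\xi V_0\in2\pi\mathbb Z$ almost surely. So $G_a$ is lattice at $\eps_*$, which contradicts (N).

Under (N$'$) we continue as follows. Modulo $2\pi$, the argument of the cosine equals $(\xi_n-\xi)V_0-\xi_ntV_1$, which tends to zero uniformly. Its second moment is therefore $O(1/n)=o(t^2)$. Dividing by $(\xi_nt)^2$ shows that $V_1$ is an $L^2$ limit of multiples of $V_0$, and hence is itself such a multiple. Thus $Q=c_1(P-e^{\eps_*}Q)+c_2R_a$ for some constants $c_1,c_2$. Since $P$ and $Q$ are linearly independent, $c_2\ne0$. So $R_a\in\operatorname{span}(P,Q)$, which contradicts (N$'$).\qed

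\section{Proof of Corollary~\ref{cor:generic}}\label{app:generic}

We show that, outside a countable set of $\alpha$, conditions (N) and (S) hold for all inputs, whether extremal or not.

\paragraph{Condition (N).}
If $R_x\in\operatorname{span}(P,Q)$, then $R_x=Q+s(P-Q)$ for some $s$, and
\[
G_x=(1+s\mu)\frac{P-Q}{R_x}-\mu .
\]
Since $G_x$ is not constant and $x$ is not degenerate, $G_x$ is never lattice.

Otherwise, the support of $(P/R_x,Q/R_x)$ contains three non-collinear points $v_0,v_1,v_2$. If $G_x$ is lattice, then $(1,-\alpha)$ is orthogonal to $m_1(v_1-v_0)+m_2(v_2-v_0)$ for some nonzero $(m_1,m_2)\in\mathbb Z^2$. This vector is nonzero, so each pair $(m_1,m_2)$ accounts for at most one $\alpha$.

\paragraph{Condition (S).}
Let $r=P/Q$, and discard the countably many $\alpha$ that are atoms of $r$. Suppose that $w_xG_x-w_{x'}G_{x'}$ equals a constant $s$, with $x\ne x'$. Then
\[
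w_x\frac Q{R_x}-w_{x'}\frac Q{R_{x'}}=\frac s{r-\alpha},
\]
and $s\ne0$ because $R_x\ne R_{x'}$. So $1/(r-\alpha)$ lies in the plane $\mathcal V=\operatorname{span}(Q/R_x,Q/R_{x'})$.

Suppose that this happens for three values of $\alpha$. The three functions are then linearly dependent. Clearing denominators shows that $r$ is a root of a nonzero polynomial of degree at most two, so $r$ takes exactly two values. Any two of the three functions then span all functions of $r$, so $\mathcal V$ is that space. Consequently, $R_x/Q$ is an affine function of $r$, and $(P-Q)/R_x$ takes two values. This makes $x$ degenerate. Hence each pair $x,x'$ excludes at most two further values of $\alpha$.\qed

\section{Proof of Theorem~\ref{thm:common}}\label{app:common}

For all six randomizers $\bar\eps=\eps_0$. For the frequency oracles, write $\beta_0,\beta_1$ for $\beta_{x^0},\beta_{x^1}$. By~\eqref{eq:form},
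\begin{equation}\label{eq:sigma}
G_x=\big(\alpha_0^{\beta_0}-\alpha\,\alpha_0^{\beta_1}\big)\alpha_0^{-\beta_x},\qquad
\sigma_x^2=\sigma_{\mathsf B}^2\big(1-(1-\alpha_0^{-1})\theta_x\big),
\end{equation}
where $\theta_x=\omega(\beta_x=1\mid\beta_0\ne\beta_1)$. Always $\theta_{x^0}=\theta_{x^1}=1/2$. Call $x$ \emph{special} if it is a third value of $k$-RR, or the value $x^0\oplus x^1$ of HR. Special values have $\theta_x=0$. For every other third value, $\beta_x$ is independent of $(\beta_0,\beta_1)$, and $\theta_x$ equals $\theta$, or $1/2$ in the case of HR.

So the extremal inputs at $\eps=0$ are the third values for RAPPOR, OUE and $k$-RR, the single value $x^0\oplus x^1$ for HR, and all inputs for BLH.

\subsection{Checking the conditions}

\paragraph{Condition (N).}
With $r=P/Q$, we have $G_{x^0}=1-\alpha/r$ and $G_{x^1}=r-\alpha$. For the Laplace mechanism, the law of $r$ has a continuous component. For the frequency oracles, $r$ takes the values $\alpha_0^{-1},1,\alpha_0$, whose gaps have the irrational ratio $\alpha_0$. So these two variables are never lattice.

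For a third value that is not special, $G_x$ takes the values $-\mu/\alpha_0,-\mu,-\mu\alpha_0$ when $\mu>0$, and the values $0,\kappa/\alpha_0,\kappa$ when $\mu=0$. It is never lattice.

For a special value, $G_x+\mu$ takes the values $0,\kappa,-\alpha\kappa,\mu\kappa/\alpha_0$. If it is lattice, then $\alpha$ and $\mu/\alpha_0$ are both rational, which forces $\mu=0$. At $\mu=0$, condition (N$'$) holds. Indeed, for $k$-RR, every element of $\operatorname{span}(P,Q)$ is constant outside $\{x^0,x^1\}$. For HR, its value on $\{\beta_0=\beta_1=1\}$ is $\alpha_0$ times its value on $\{\beta_0=\beta_1=0\}$. In neither case does $R_x$ have this property.

\paragraph{Condition (S).}
For the pair $\{x^0,x^1\}$, the function $w_{x^0}(1-\alpha/r)-w_{x^1}(r-\alpha)$ is strictly concave in $r$. Since $r$ takes at least three values, it is not constant.

Consider any other pair $\{x,x'\}$, and assume $\mu>0$ in the case of HR and $k$-RR. On the set $\{\beta_x=\beta_{x'}\}$, the function $w_xG_x-w_{x'}G_{x'}$ equals $(w_x-w_{x'})G_x$. We check that $G_x$ is not constant on this set.
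\begin{itemize}
\item With independent bits, all four patterns of $(\beta_0,\beta_1)$ occur on it, so $G_x$ takes both signs.
\item For $k$-RR, it contains both $x^0$ and $x^1$, or one of them and a third value. At these outputs $G_x$ takes two of the distinct values $\alpha_0-\alpha$, $1-\alpha\alpha_0$ and $-\mu$.
\item For HR, it contains $y=0$, where $G_x=-\mu$. If $x\oplus x'\ne x^0\oplus x^1$, it also contains a point with $\beta_0\ne\beta_1$, where $G_x>0$ or $G_x<-\mu$. Otherwise $x^0,x^1,x$ are linearly independent, and it contains a point with $\beta_0=\beta_1=1$ and $\beta_x=0$, where $G_x=-\mu\alpha_0$.
\end{itemize}
If $w_xG_x-w_{x'}G_{x'}$ were constant, we would thus have $w_x=w_{x'}$, and the constant would be zero. Then $g$ would vanish on $\{\beta_x\ne\beta_{x'}\}$. This is impossible for $\mu>0$, since $g$ then has no zeros. It is also impossible for $\mu=0$ with independent bits, since the event $\{\beta_0\ne\beta_1,\ \beta_x\ne\beta_{x'}\}$ has positive probability.

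\paragraph{Consequences.}
Theorem~\ref{thm:main} now applies at every $\eps_*\in[0,\eps_0)$, except for $k$-RR at $\eps_*=0$. For HR at $\eps_*=0$, it applies in the form (N$'$). As $D$, $x^0$ and $x^1$ vary, only finitely many of the sets of laws in Remark~\ref{rem:uniform} occur, so the constants do not depend on $D$. Covering $[0,\eps_0-\eta]$ by finitely many neighborhoods proves (a) and (b), apart from two claims treated below: the choice of the constant for BLH, and $k$-RR near $\eps=0$.

For (c), let $S=\{\beta_0=1,\beta_1=0\}$. On $S$ we have $0<G_x\le\alpha_0-\alpha$, and outside $S$ we have $G_x\le-\mu/\alpha_0$. Hence $\rho_x\to R_x(S)$ as $\eps\uparrow\eps_0$. For $x\ne x^0$, the bit $\beta_x$ vanishes on part of $S$, so $R_x(S)<P(S)$. Thus $x^0$ is the only extremal input for $\eps$ near $\eps_0$, and Theorem~\ref{thm:main} gives (c).

\subsection{Binary Local Hash}

All inputs have $\sigma_x^2=\sigma^2=\kappa^2/(2\alpha_0)$. Direct summation and~\eqref{eq:expand} give the following values.
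\begin{center}
\begin{tabular}{cccc}
\toprule
$x$ & $\int(P-Q)Q/R_x$ & $\int(P-Q)^3/R_x^2$ & coefficient of $\mu$ in $I_x$\\
\midrule
$x^0$ & $-\sigma^2$ & $-2\sigma^4$ & $-2/(3\sigma^2)$\\
third value & $-\sigma^2/2$ & $0$ & $-1/(2\sigma^2)$\\
$x^1$ & $0$ & $2\sigma^4$ & $-1/(3\sigma^2)$\\
\bottomrule
\end{tabular}
\end{center}
Consider any sequence with $\mu\to0$ and $n\mu^2\to\infty$, and use~\eqref{eq:const}. The weights $w_x$ and the tilted variances of $Z_x$ all equal $\sigma^{-2}+O(\mu)$, and the tilted means vanish. So $|\phi_x(\xi)-\phi_{x^0}(\xi)|\le C(\mu\xi^2+|\xi|^3)$. By Lemma~\ref{lem:fourier},
\[
|H_x-H_{x^0}|\le\frac{Cn}{\mu^2}\int_{\mathbb R}(\mu\xi^2+|\xi|^3)e^{-cn\xi^2}\dd\xi+o(n^{-1/2})=O(\mu)\,H_{x^0}.
\]
For $x\ne x^0$ and large $n$, it follows that
\[
\log\frac{\delta_n(x^0)}{\delta_n(x)}=n\mu^2(I_x-I_{x^0})+O(\mu)\ge(1-o(1))\frac{n\mu^3}{6\sigma^2}>0 .
\]
Since the sequence was arbitrary, $x^0$ is the unique maximizer of $\delta_n(x)$ on a range $C/\sqrt n\le\eps\le c$.

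\subsection{$k$-ary randomized response near $\eps=0$}

Here (S) fails at $\eps_*=0$, so we first merge the third values. Let $x^0=1$ and $x^1=2$, and call a message \emph{outer} if it is neither $1$ nor $2$. Suppose that $B$ has $j$ entries in $\{1,2\}$. Let $T$ be the set of its other $n-1-j$ positions, and let $B^\circ$ be obtained by setting all entries in $T$ to $3$.

Let $\mathcal E$ be the event that at most $|T|$ messages are outer. On $\mathcal E$, apply the following post-processing. Assign the outer messages to distinct elements of $T$ uniformly at random. To a message assigned to $i$, apply the permutation that exchanges $3$ and $x_i$.

Under either input of user $1$, this maps the output law for $B^\circ$, restricted to $\mathcal E$, to the output law for $B$, restricted to $\mathcal E$. To verify this, condition on the class ($1$, $2$ or outer) of each message sent from outside $T$, and on the three class counts within $T$. These data have the same law for $B$ and $B^\circ$. The outer messages from outside $T$ are independent and uniform, and remain so for every assignment. The outer messages from $T$ are assigned to a uniformly random subset of $T$. Under $B$, the set of users in $T$ who send outer messages is also uniformly random, and their messages have the corresponding conditional laws.

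Hence $\delta(B)\le\delta(B^\circ)+e_j$, where $e_j$ is the contribution to $\delta(B)$ of outputs with at most $j$ messages in $\{1,2\}$. We have $e_0=0$, because $g\le0$ on outer messages. If $j=o(n)$, then $e_j\le e^{-cn}$ by a Chernoff bound.

Now take any sequence with $\mu\to0$ and $n\mu^2\to\infty$, and let $B$ be a worst background. Using only singletons, \eqref{eq:U} and~\eqref{eq:apriori} hold with $d$ replaced by the number of entries in $\{1,2\}$. Neither this nor Step 1 uses (S). As in Step 3, we get $j=o(n)$.

If $j\ge1$, apply~\eqref{eq:strict} to $B^\circ$ and the randomizer restricted to the inputs $\{1,2,3\}$. This restriction has the same $L_n$, has the single extremal input $3$, and satisfies (N$'$). We obtain
\[
\delta(B)\le(1-c\mu^2)L_n+e^{-cn}<L_n ,
\]
because $\mu^2L_n\ge cn^{-3/2}\rho^n=e^{-o(n)}$. This is impossible. So $j=0$ and $\Delta_n=\delta(B)\le\delta_n(3)$. Since the sequence was arbitrary, $\Delta_n=\delta_n(3)$ on a range $C/\sqrt n\le\eps\le c$.\qed

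\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\paragraph{Part (a).}
Let $\mathbb Y=\{0,1\}$ and $P(1)=Q(0)=p=\alpha_0/(\alpha_0+1)$. Both inputs have $\sigma_x^2=\sigma^2=\kappa^2/\alpha_0$. The coefficient of $\mu$ in~\eqref{eq:expand} is $-5/(6\sigma^2)$ for $x^0$ and $-1/(6\sigma^2)$ for $x^1$. So $\rho_{x^0}>\rho_{x^1}$ for small $\eps>0$. By Cram\'er's theorem, $\delta_n(x)^{1/n}\to\rho_x$. Hence $L_n=\delta_n(x^0)$ for large $n$.

With $m$ users and constant background $x^0$, the signed measure $g\otimes P^{\otimes(m-1)}$ gives the event ``exactly $t$ ones'' a mass with the sign of $t-m\zeta$, where
\[
\zeta=\frac{\alpha\alpha_0-1}{\alpha(\alpha_0-\alpha_0^{-1})}\in(0,1).
\]
For $n$ users, the test ``more than $t$ ones'' with $t=\lfloor n\zeta\rfloor$ is therefore optimal. For all but countably many $\eps$, the number $\zeta$ is irrational. The fractional part of $n\zeta$ then exceeds $\zeta$ for infinitely many $n$, and for these $n$ we have $t<(n-1)\zeta$.

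Change one background entry to $x^1$. The value of the test changes by $1-2p$ times the signed mass of ``exactly $t$ ones'' among the other $n-1$ users. Both factors are negative, so $\Delta_n>\delta_n(x^0)=L_n$.

\paragraph{Part (b).}
Let $S=\{\beta_0=1,\beta_1=0\}$ and $A=\{\beta_0=\beta_1\}$. Choose $\alpha\in(1,\alpha_0)$ with $(n-1)(1-\alpha/\alpha_0)=\mu$. A sum of $n$ copies of $G_{x^0}$ is then positive only if all messages lie in $S$. So $\delta_n(x^0)=g(S)P(S)^{n-1}$, where $g(S)=\int_Sg$ has order $1/n$.

For any other input $x$, a positive sum has only $O(1)$ messages outside $S$. Thus $\delta_n(x)\le n^{O(1)}R_x(S)^n$. Since $R_x(S)<P(S)$, we have $L_n=\delta_n(x^0)$ for large $n$.

Now change one entry of the constant background $x^0$ to a third value $x$. Use the test that accepts when all messages lie in $S$, or when one lies in $A$ and the rest lie in $S$. Since $g(A)=-(n-1)g(S)P(A)/P(S)$, its value is
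\[
g(S)P(S)^{n-2}\Big(R_x(S)+R_x(A)-R_x(S)\frac{P(A)}{P(S)}\Big).
\]
Here $P(S)=(1-\theta)^2$, $P(A)=2\theta(1-\theta)$, $R_x(S)=\theta(1-\theta)$ and $R_x(A)=\theta^2+(1-\theta)^2$. The bracket equals $P(S)+\theta(1-2\theta)$, which exceeds $P(S)$. Hence $\Delta_n>L_n$.\qed

\end{document}
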